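# Closed-form test error from the sorted weights of overparameterized linear models under unknown bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Louis observed that the $\ell_r$ norms of one interpolator can behave very differently, and that the informative choice of $r$ depends on an inductive bias that is rarely known. We show that a single function of the weights works for every symmetric convex bias: sort the weights, discard the largest few, and sum the rest against Gaussian quantiles. For standardized, well-conditioned Gaussian features with $d/n\to\infty$, this number equals the gap between the test and training root-mean-square errors, up to a vanishing fraction of the test error. For an interpolator it therefore gives the test error itself, with no knowledge of the data, target, noise, covariance or bias. The identity holds on one event for all symmetric convex penalties at all strengths. It covers minimum-$\ell_p$ interpolators, maximum-margin classifiers under the squared hinge loss, and gradient flow on diagonal linear networks of any depth. No $\ell_r$ norm with $r\in[1,2]$ has this property, even up to a constant factor.

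## 1 Introduction

A generalization measure is meant to tell us how well a trained model predicts by looking at its parameters. Zhang and Louis (2025) identified a basic obstacle. For minimum-$\ell_p$ interpolators and diagonal linear networks (DLNs), the behavior of $\|\widehat w\|_r$ depends sharply on the pair $(r,p)$. They recommend matching $r$ to the bias, and they calibrate an effective $p$ for DLNs. This leaves open what to measure when the bias is unknown, and whether any choice gives the value of the test error.

We answer both questions. Let $|w|_{(1)}\ge\dots\ge|w|_{(d)}$ be the sorted magnitudes of $w\in\mathbb R^d$. Define $z_j\ge0$ by $\mathbb P(|Z|>z_j)=j/d$, where $Z\sim\mathcal N(0,1)$. For sample size $n$, put

$$
M_k(w)=\frac1{\sqrt n}\sum_{j>k}z_j\,|w|_{(j)}. \tag{1}
$$

With $k$ of order $n/\log(d/n)$, we prove that

$$
\text{test RMSE}=(1+o(1))\,\big(\text{training RMSE}+M_k(w)\big)
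$$

for every predictor selected by a convex bias that is invariant under permutations and sign changes of the coordinates.

*Our contributions:*

1. **An exact measure that needs neither the data nor the bias.** Theorem 3.2 is two-sided and has leading constant one. It holds simultaneously for all symmetric convex biases, including those chosen after seeing the data. The target need not be sparse or linear, and overfitting need not be benign.
2. **One law for explicit and implicit bias.** The same formula covers penalized regression, interpolation, margin maximization and DLNs. No effective exponent has to be calibrated.
3. **An answer to "which $r$?"** No $r\in[1,2]$ works for all biases. Once the largest weights are discarded, $r=1$ works up to a factor of order $\sqrt{\log(d/n)}$, and the quantiles in (1) remove that factor. We also show that $d/n\to\infty$ is necessary.

**Implications for practice.** In this model the generalization gap is recorded in the small weights. The large weights, which can dominate any norm, should be left out.

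## 2 Related work

**Generalization measures.** Norm-based and data-free measures have mostly been assessed by their correlation with test error (Jiang et al., 2020; Martin et al., 2021). There are also strong negative results on tight bounds (Nagarajan and Kolter, 2019; Bartlett and Long, 2021; Gastpar et al., 2024). These do not conflict with our theorem, which restricts the feature distribution and the class of predictors.

**Optimistic rates.** The closest work is Koehler et al. (2021) and Zhou et al. (2021, 2022). For Gaussian features they bound the test RMSE by the training RMSE plus a complexity term, with leading constant one. The additive form of our identity and the use of the squared hinge loss come from them. Their bounds become tight when the complexity term is adapted to the penalty and, in general, localized around the unknown target. We give one computable term that is both an upper and a lower bound for all penalties and targets together.

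**Minimum-norm interpolation.** Risk bounds for a specified norm appear in Wang et al. (2022), Donhauser et al. (2022), Kur and Bizeul (2026), Kur and Pathak (2026), Barzilai and Shamir (2026) and Adamczak et al. (2026). Several of these allow designs that we do not. They express the risk through the target, the noise and the norm, none of which enters (1).

**Risk estimation.** The test error of a regularized estimator can be estimated from its residuals and degrees of freedom (Bayati et al., 2013; Bellec, 2020). This requires knowing the penalty and, in general, the design matrix.

**Proof techniques.** Sorted-$\ell_1$ norms with Gaussian quantiles were introduced as the SLOPE penalty (Bogdan et al., 2015) and used to control noise by Bellec et al. (2018). Stucky and van de Geer (2017) study the square-root version. Hu and Lu (2022) show that SLOPE can imitate general shrinkage rules asymptotically, and Lemma A.1 is a deterministic statement in that spirit. The use of a dual vector with a spike/bulk split follows Zhang and Louis, but we control all dual directions at once. We also use Gordon's comparison theorem, an increment argument of Schechtman (2006), Talagrand's transport inequality, and an information increment of the kind used by Raghavendra and Tan (2012).

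## 3 A generalization measure for all symmetric convex biases

**Data and settings.** We observe $n$ independent copies of $(x,y)$, stacked as $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^n$. Fix $\Lambda\ge1$. The features satisfy

$$
x\sim\mathcal N(0,\Sigma),\qquad \Sigma_{jj}=1,\qquad \Lambda^{-1}I\preceq\Sigma\preceq\Lambda I .
$$

We treat two tasks.

- *Regression.* Here $\operatorname{err}(f,y)=|y-f|$ and $\mathbb Ey^2<\infty$. Let $w^\star$ be the best linear predictor, $\xi=y-\langle x,w^\star\rangle$ and $\sigma^2=\mathbb E\xi^2$. We assume $\mathbb E\xi^4\le\Lambda\sigma^4$, and allow $\sigma=0$.
- *Classification.* Here $y\in\{\pm1\}$ and $\operatorname{err}(f,y)=(1-yf)_+$. We assume $\mathbb P(y\langle x,w\rangle\le0)\ge1/\Lambda$ for all $w$.

The dependence of $y$ on $x$ is otherwise arbitrary. The test and training errors are

$$
\rho(w)=\big(\mathbb E\operatorname{err}(\langle x,w\rangle,y)^2\big)^{1/2},\qquad
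\widehat\rho(w)=\Big(\frac1n\sum_{i=1}^n\operatorname{err}(\langle x_i,w\rangle,y_i)^2\Big)^{1/2}.
$$

The predictors we cover can be described without naming a bias.

**Definition 3.1.** A vector $u$ *dominates* $w$ if $\widehat\rho(u)\le\widehat\rho(w)$ and $\sum_{i\le j}|u|_{(i)}<\sum_{i\le j}|w|_{(i)}$ for every $j\le d$. We call $w$ *undominated* if no vector dominates it.

A dominating vector fits the data at least as well and is strictly smaller in every symmetric norm. No symmetric convex bias selects a dominated predictor (Corollary 4.1).

### 3.1 Main theorem

Write

$$
L=\log(d/n),\qquad \varepsilon=\frac{\log L}{L}+n^{-1/100}.
$$

**Theorem 3.2 (test error from sorted weights).** There is a constant $C$, depending only on $\Lambda$, with the following property. Suppose $n\ge C$, $d\ge Cn$ and $\log d\le\sqrt n$. With probability at least $1-Cn^{-1/50}$, every undominated $w\in\mathbb R^d$ and every integer $k\ge Cn/L$ satisfy

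$$
\big|\rho(w)-\widehat\rho(w)-M_k(w)\big|\le C\sqrt{\frac{\varepsilon kL}{n}}\;\rho(w) \tag{2}
$$

and

$$
\sum_{j>k}|w|_{(j)}^2\le C\varepsilon\,\rho(w)^2. \tag{3}
$$

For $k=\lceil Cn/L\rceil$, the relative error in (2) is $O(\sqrt\varepsilon)$. If $d$ is at most polynomial in $n$ and $d/n\to\infty$, any $k$ with $n/L\ll k\ll n/\log L$ gives a vanishing error. The choice $k=\lceil n/\sqrt L\rceil$ then needs no knowledge of $\Lambda$. Since the error is relative, the theorem stays informative however fast the test error decays.

**Remark 3.3 (dual viewpoint).** Every nonzero undominated predictor solves a square-root SLOPE problem. Its penalty weights are the sorted entries of $|X^\top\lambda|/\sqrt n$, for a unit vector $\lambda$ that depends on the bias. Outside a small fraction of the ranks, those sorted entries are nearly the same for *all* unit vectors $\lambda$. This is why the bias drops out.

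*Proof sketch.* We compare $w$ with the solution $u$ of a population problem that has the same leading penalty weights. This solution is supported on a set $S$ of size $O(n/L)$. Optimality of $w$ shows that its training error, plus the quantile-weighted sum of its entries outside $S$, is at most $\rho(u)$ plus a linear term. Gordon's theorem shows that the same quantity is at least $\rho(w)$ plus another linear term. Strong convexity makes these two bounds incompatible unless $w$ is close to $u$, and then both are tight. The population problems form a family of small metric entropy, so the argument is uniform over biases. Appendix A gives the full proof.

## 4 Corollaries for canonical biases

In §§4.1–4.3 we fix $\Lambda$, let $n\to\infty$ and $d/n\to\infty$ with $\log d\le\sqrt n$, and take $k=\lceil Cn/L\rceil$. Statements hold with probability tending to one.

### 4.1 Explicit penalties and margins

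Call $\Psi:\mathbb R^d\to\mathbb R$ a *symmetric convex bias* if it is convex, invariant under signed permutations, and uniquely minimized at $0$.

**Corollary 4.1.** Uniformly over all such $\Psi$ and all $b\ge0$, every minimizer $\widehat w$ of $\widehat\rho^{\,2}+\Psi$, or of $\Psi$ subject to $\widehat\rho\le b$, satisfies

$$
\rho(\widehat w)=(1+o(1))\big(\widehat\rho(\widehat w)+M_k(\widehat w)\big).
$$

*Proof.* Suppose $u$ dominates $\widehat w$. Then $\widehat w\neq0$, and $|u|$ is weakly majorized by $\theta|\widehat w|$ for some $\theta\in(0,1)$. So $u$ lies in the convex hull of the signed permutations of $\theta\widehat w$ (Marshall et al., 2011, Chapter 4). Hence $\Psi(u)\le\Psi(\theta\widehat w)<\Psi(\widehat w)$, which contradicts optimality. Thus $\widehat w$ is undominated. ∎

**Interpretation.** This includes ridge, lasso, elastic net, SLOPE and minimum-$\ell_p$ interpolation for all $p\in[1,\infty]$, with hyperparameters tuned in any way. In classification, $b=0$ gives the maximum-margin classifier for any symmetric norm, scaled to margin one. Then $M_k(\widehat w)^2$ is asymptotically its squared hinge test loss, which bounds its misclassification rate.

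### 4.2 Diagonal linear networks

Consider $w=w_+^{D}-w_-^{D}$, with entrywise powers and depth $D\ge2$. Train it by gradient flow on the squared loss from $w_\pm=\alpha\mathbf 1$. Woodworth et al. (2020, Theorems 1 and 3) show that if the flow converges to an interpolator, its limit minimizes $\sum_jq_D(w_j/\alpha^D)$ among interpolators. Here $q_D$ is even and strictly convex, so Corollary 4.1 applies.

**Corollary 4.2.** Uniformly over $D\ge2$ and $\alpha>0$, every such limit satisfies $\rho(\widehat w)=(1+o(1))M_k(\widehat w)$.

**Interpretation.** Depth and initialization change both the weights and the test error, but not the relation between them. Remark A.8 extends this to nearly interpolating iterates at finite time.

### 4.3 The $\ell_r$ family

Let $T_r(w)=\big(\sum_{j>k}|w|_{(j)}^r\big)^{1/r}$ be the $\ell_r$ norm with the largest $k$ weights removed.

**Corollary 4.3.**

(a) Every undominated interpolator satisfies

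$$
(1-o(1))\sqrt{\frac n{2L}}\;\rho(w)\le T_1(w)\le(1+o(1))\sqrt{\frac{\pi n}2}\;\rho(w).
$$

For fixed $r\in(1,2]$ it also satisfies $T_r(w)\ge c_r\sqrt n\,d^{1/r-1}\rho(w)$.

(b) Let $\Sigma=I$ and let $y\sim\mathcal N(0,1)$ be independent of $x$. The minimum-$\ell_1$ and minimum-$\ell_2$ interpolators $\widehat w_1,\widehat w_2$ both have $\rho\to1$. However,

$$
\frac{T_1(\widehat w_2)}{T_1(\widehat w_1)}\asymp\sqrt L,\qquad
\frac{T_r(\widehat w_1)}{T_r(\widehat w_2)}\gtrsim\frac{(d/n)^{1-1/r}}{\sqrt L}\quad(1<r\le2).
$$

The same holds for the untrimmed norms.

*Proof.* (a) We have $\sqrt nM_k\le z_kT_1$ and $z_k\sim\sqrt{2L}$. Chebyshev's sum inequality gives $\sqrt nM_k\ge T_1\sum_{j>k}z_j/(d-k)$, and this average of quantiles tends to $\mathbb E|Z|=\sqrt{2/\pi}$. The last claim follows from Hölder's inequality and $\sum_jz_j^{r'}\le d\,\mathbb E|Z|^{r'}$, where $r'=r/(r-1)$.

(b) Here the population solution $u$ in Appendix A is $0$. So (18) gives $\|w\|_2^2\le C\varepsilon\rho(w)^2$, and $\rho(w)^2=1+\|w\|_2^2\to1$.

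Almost surely $\widehat w_1$ has at most $n$ nonzero entries, and $z_j\sim\sqrt{2L}$ for $k<j\le n$. Therefore $T_1(\widehat w_1)\sim\sqrt{n/(2L)}$ and $T_r(\widehat w_1)\ge n^{1/r-1}T_1(\widehat w_1)$. The discarded entries have $\ell_1$ norm at most $\sqrt k\,\|\widehat w_1\|_2=o(\sqrt{n/L})$.

The vector $\widehat w_2$ has a uniformly random direction and $\|\widehat w_2\|_2^2\sim n/d$. Its trimmed and untrimmed $\ell_r$ norms are thus of order $\sqrt n\,d^{1/r-1}$. ∎

**Interpretation.** Two interpolators of the same data can have the same test error while every $\ell_r$ norm, $1\le r\le2$, differs by an unbounded factor.

The Hölder bound in (a) also holds when $d/n$ is a large constant. With $\sigma>0$ and $1<r<2$, it gives $\|w\|_r\gtrsim\sigma n^{1/r-1/2}$. So under label noise, the plateau for $r>2(p-1)$ stated in Theorem 3.1 of Zhang and Louis can last only for a finite range of $n$. We do not use that theorem.

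### 4.4 Bounded aspect ratio

**Proposition 4.4.** Let $\Sigma=I$ and $d/n\to\kappa\in(1,\infty)$. No sequence of measurable, positively homogeneous functions $M$ satisfies $M(\widehat w_2)/\rho(\widehat w_2)\to1$ in probability, uniformly over linear models with Gaussian noise.

*Proof.* For pure noise of unit variance, $\|\widehat w_2\|_2^2\to1/(\kappa-1)$ and $\rho^2=1+\|\widehat w_2\|_2^2$. For a noiseless target drawn uniformly from the unit sphere, $\|\widehat w_2\|_2^2\to1/\kappa$ and $\rho^2=1-\|\widehat w_2\|_2^2$. So $\rho^2/\|\widehat w_2\|_2^2$ tends to $\kappa$ in the first model and to $\kappa-1$ in the second. In both models the direction of $\widehat w_2$ is uniform, so $M(\widehat w_2)/\|\widehat w_2\|_2$ has the same law. ∎

## 5 Conclusion and discussion

The sensitivity of $\ell_r$ norms to the inductive bias does not prevent us from reading the test error off the weights. A bias determines how the small weights are distributed, and each $\ell_r$ norm responds to that distribution. Their quantile-weighted sum depends only on how much residual they had to fit, which is the generalization gap.

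**Scope and limitations.** The features must be Gaussian, standardized and well conditioned, and the bias must be symmetric and convex. The proved error decays only like $\sqrt{\log L/L}$ and the constants are not optimized, so we make no claim about accuracy at practical sizes. The formula gives the total test error and does not resolve an excess risk of lower order than the noise. Gradient descent on DLN parameters with a finite step size is not covered.

*Future directions:* The main open questions are the optimal rate in (2), non-Gaussian features, and a version for the singular values of weight matrices.

## A Test error of undominated predictors

### A.1 Standing conventions

Constants $c,C$ depend only on $\Lambda$ and may change between lines. We take $n$ and $L$ larger than a suitable such constant, so $\varepsilon$ is small. An unmarked norm is Euclidean. The vector $w_S$ is $w$ with its entries outside $S$ set to zero. For nonincreasing $\mu\ge0$, write $\|w\|_\mu=\sum_j\mu_j|w|_{(j)}$. This is the largest inner product of $\mu$ with a signed permutation of $w$.

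**The risk.** In regression put $w^\circ=w^\star$. In classification put $w^\circ=0$, $\xi=y$ and $\sigma=1$. In both tasks the error of $w$ on a sample is $\operatorname{err}(\langle x,w-w^\circ\rangle,\xi)$.

Let $R=\rho^2$. Then $\rho$ and $\nabla R$ are $C$-Lipschitz, and for a constant $C_0\ge1$,

$$
\begin{gathered}
\rho(w)\asymp\sigma+\|w-w^\circ\|,\qquad \|\nabla R(w)\|\le C_0\,\rho(w),\\
R(w)\ge R(u)+\langle\nabla R(u),w-u\rangle+c\|w-u\|^2 .
\end{gathered}\tag{4}
$$

In regression these facts follow from $R(w)=\sigma^2+\|\Sigma^{1/2}(w-w^\circ)\|^2$. In classification the upper bounds follow from Cauchy–Schwarz. For the lower bounds, any event $E$ of probability at least $1/\Lambda$ has $\mathbb E[\langle x,v\rangle^2\mathbf 1_E]\ge c\|v\|^2$. Take $E=\{y\langle x,w\rangle\le0\}$. On $E$ the loss is at least $1+\langle x,w\rangle^2$, and its second derivative in the prediction equals $2$.

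**The quantiles.** Let $Q(\theta)=\mathbb P(|Z|>\theta)$. The Gaussian hazard rate is at least $\max(\theta,1/2)$ for $\theta\geq 0$. Hence, for $b\ge0$,

$$
Q(\theta+b)\le e^{-b\max(\theta,1/2)}Q(\theta),\qquad \mathbb E(|Z|-\theta)_+^2\le2Q(\theta)/\theta^2. \tag{5}
$$

Set $z_j=0$ for $j>d$, and define

$$
t=z_n,\qquad \zeta_j=\min(z_j,t),\qquad N(w)=n^{-1/2}\|w\|_\zeta,
$$

$$
\tau=\frac t{2\sqrt n},\qquad s=\lceil C_0^2/\tau^2\rceil,\qquad m=\lceil nL^5\rceil .
$$

We have $L\le t^2\le2L$, so $n/L\le s\le Cn/L$. Since $\zeta_j\ge c$ for $j\le d/2$, we also have $\|w\|_1\le C\sqrt n\,N(w)$. Finally,

$$
\begin{aligned}
|z_j-t|&\le C\varepsilon t &&(n/L\le j\le3mL),\\
\zeta_j-\zeta_{j+2m}&\le C\varepsilon(1+\zeta_{j+2m}) &&(j\ge1).
\end{aligned}\tag{6}
$$

For the first line, $z_j\ge t/2$ in the stated range, so (5) gives $|z_j-t|\le2|\log(j/n)|/t$. The second line follows from the first when $j\le mL$. When $j>mL$, (5) gives $z_j-z_{j+2m}\le2\log(1+2m/j)\le4/L$.

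### A.2 Key lemmas and proof outline

**Roadmap.** Lemmas A.1 and A.2 replace the unknown bias by a sorted penalty whose tail is known. Lemma A.3 discretizes the associated population problems. Lemma A.4 bounds a Gaussian linear form around their solutions. Lemmas A.5–A.7 turn that bound into a lower bound on the training error.

#### A.2.1 The dual certificate and its profile

**Lemma A.1.** Let $w\ne0$ be undominated. There is a unit vector $\lambda\in\mathbb R^n$ such that, with $\mu_j=|X^\top\lambda|_{(j)}/\sqrt n$,

$$
\widehat\rho(w)+\|w\|_\mu\le\widehat\rho(u)+\|u\|_\mu\qquad\text{for all }u. \tag{7}
$$

*Proof.* Let $K=\{Y\}$ in regression, and $K=\{f:y_if_i\ge1\text{ for all }i\}$ in classification. Then $\sqrt n\,\widehat\rho(u)=\operatorname{dist}(Xu,K)$.

Let $O$ be the convex set of vectors satisfying the strict inequalities in Definition 3.1. Its closure contains every signed permutation of $w$. By assumption, $XO$ is disjoint from the convex set $K_w=\{f:\operatorname{dist}(f,K)\le\sqrt n\,\widehat\rho(w)\}$. So some unit $\lambda$ satisfies $\langle\lambda,Xv\rangle\le\langle\lambda,f\rangle$ for all $v\in O$ and $f\in K_w$. In particular, $\sqrt n\|w\|_\mu\le\langle\lambda,f\rangle$ on $K_w$.

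Given $u$, let $f_0$ be the projection of $Xu$ onto $K$, and take $f=f_0-\sqrt n\,\widehat\rho(w)\lambda\in K_w$. Since $\langle\lambda,f_0\rangle\le\sqrt n\,(\|u\|_\mu+\widehat\rho(u))$, we obtain (7). ∎

Let $\mathcal C$ be the set of sums of a $2s$-sparse vector and a multiple of $w^\circ$.

**Lemma A.2.** There is a constant $C_1\ge2C_0$ such that, with probability at least $1-e^{-n/2}$:

(i) $\big||X^\top\lambda|_{(j)}-z_j\big|\le2/L$ for all unit $\lambda$ and all $m\le j\le d$;

(ii) $\|Xv\|\le C_1\sqrt n\,\|v\|$ for all $v\in\mathcal C$.

*Proof.* (i) For $\theta\ge0$, let $\Phi_\theta(v)=\|\min((|v|-\theta)_+,1/L)\|$, with entrywise operations. This function is 1-Lipschitz, and

$$
\#\{i:|v_i|\ge\theta+1/L\}\le L^2\Phi_\theta(v)^2\le\#\{i:|v_i|>\theta\}.
$$

For fixed unit $\lambda$, the vector $X^\top\lambda$ has law $\mathcal N(0,\Sigma)$, so its coordinates are standard normal. Thus $L^2\,\mathbb E\Phi_\theta(X^\top\lambda)^2$ lies between $dQ(\theta+1/L)$ and $dQ(\theta)$. The variance of $\Phi_\theta(X^\top\lambda)$ is at most $\Lambda$.

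We next use Schechtman's argument. For unit $\lambda,\lambda'$, the vectors $X^\top(\lambda+\lambda')$ and $X^\top(\lambda-\lambda')$ are independent. Given the first, $\Phi_\theta(X^\top\lambda)-\Phi_\theta(X^\top\lambda')$ is an odd 1-Lipschitz function of the second. This increment is therefore sub-Gaussian with constant $C\|\lambda-\lambda'\|$.

Dudley's tail bound on the sphere (Vershynin, 2018, §8.1), together with Gaussian concentration at one point, now shows the following. With probability at least $1-Ce^{-n}$, for all unit $\lambda$,

$$
\sqrt{dQ(\theta+1/L)}-CL\sqrt n\le L\,\Phi_\theta(X^\top\lambda)\le\sqrt{dQ(\theta)}+CL\sqrt n .
$$

Take $\theta=z_j+1/L$. By (5) and $j\ge nL^5$, the right side is at most $e^{-1/(4L)}\sqrt j+CL\sqrt n<\sqrt j$. So $|X^\top\lambda|_{(j)}<z_j+2/L$.

Next take $\theta=z_j-2/L$. If this is negative, there is nothing to prove. Otherwise the left side is at least $e^{1/(4L)}\sqrt j-CL\sqrt n\ge\sqrt j$, so $|X^\top\lambda|_{(j)}>z_j-2/L$. A union bound over at most $2d\le 2e^{\sqrt n}$ thresholds proves (i).

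(ii) The set $\mathcal C$ is a union of $\binom d{2s}\le e^{Cn}$ subspaces of dimension at most $n$. Apply the Gaussian operator-norm bound on each of them. ∎

#### A.2.2 Population problems

Let $\mathcal V$ be the set of nonincreasing $\nu\in\mathbb R^d$ with $\nu_j=\tau$ for $j>s$ and $\sum_{j\le s}\nu_j^2\le C_1^2$. For $\nu\in\mathcal V$ and $\gamma>0$, define

$$
u=\arg\min_v\Big\{\frac{R(v)}{2\gamma}+\|v\|_\nu\Big\},\qquad
a=-\frac{\nabla R(u)}{2\gamma},\qquad h=\frac{u-w^\circ}\gamma,
$$

and let $S=\{j:|a_j|\ge\tau\}$.

The vector $a$ is a subgradient of $\|\cdot\|_\nu$ at $u$. Setting $u_j$ to zero lowers this norm by at least $\tau|u_j|$, so $a_ju_j\ge\tau|u_j|$. Hence $u$ is supported on $S$.

Call $(\nu,\gamma)$ *admissible* if $\rho(u)\le2\gamma$. By (4), admissible pairs satisfy

$$
\|a\|\le C_0,\qquad|S|\le s,\qquad\|h\|\le C,\qquad\sigma\le C\gamma. \tag{8}
$$

If $h$ and $h_0$ come from two admissible pairs, then $h-h_0\in\mathcal C$.

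**Lemma A.3.** There is a deterministic set $\mathcal A$ of admissible pairs, with $\log|\mathcal A|\le C\sqrt n$, such that every admissible pair has a partner in $\mathcal A$ whose vectors $h_0,a_0$ satisfy $\|h-h_0\|+\|a-a_0\|\le C\varepsilon$.

*Proof.* We divide the admissible pairs into cells on which $(h,a)$ varies by at most $C\varepsilon$, and choose one pair from each nonempty cell.

First round each $\nu_j$ down to the grid $\{\tau(1+\varepsilon)^i:i\ge0\}$. Only $C\varepsilon^{-1}\log n$ levels occur. By monotonicity, there are at most $(s+1)^{C\varepsilon^{-1}\log n}\le e^{C\sqrt n}$ rounded sequences.

Rounding moves $\nu$ by at most $C\varepsilon$ in Euclidean norm. Sorting is a contraction, so the objective changes by a $C\varepsilon$-Lipschitz function. By strong convexity, $u$ moves by at most $C\varepsilon\gamma$, and $(h,a)$ by at most $C\varepsilon$. It remains to fix a rounded $\nu$ and vary $\beta=1/\gamma$.

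*Regression.* Here $a=-\Sigma h$, and $h=h_\beta$ minimizes

$$
J_\beta(h)=\tfrac12h^\top\Sigma h+\|\beta w^\circ+h\|_\nu-\beta\|w^\circ\|_\nu .
$$

By the triangle inequality, $J_\beta(h)$ is nonincreasing in $\beta$. Its minimum $V(\beta)$ lies in $[-C\|\nu\|^2,0]\subset[-Cd,0]$. For $\beta<\beta'$,

$$
V(\beta)-V(\beta')\ge J_{\beta'}(h_\beta)-J_{\beta'}(h_{\beta'})\ge c\|h_\beta-h_{\beta'}\|^2 .
$$

Cutting the range of $V$ into intervals of length $\varepsilon^2$ gives at most $Cd/\varepsilon^2$ cells, whatever the size of $w^\circ$.

*Classification.* Here $\beta\le C$ by (8). Also $R(u)\le R(0)=1$, so $\|u\|$ and $\|\nabla R(u)\|$ are at most $C$. For $\beta<\beta'$, monotonicity of the subdifferential gives $\langle a-a',u-u'\rangle\ge0$. With (4), this yields $\beta'\|u-u'\|\le C(\beta'-\beta)$. So $h=\beta u$ and $a=-\beta\nabla R(u)/2$ are $C$-Lipschitz in $\beta$, and $C/\varepsilon$ cells suffice. ∎

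#### A.2.3 A uniform bound on a Gaussian linear form

For an admissible pair and a sufficiently large constant $C$, put

$$
F_{\nu,\gamma}(w)=(1+C\varepsilon)N(w_{S^c})-\langle a,w_{S^c}\rangle+C\sqrt\varepsilon\,\|w-u\|+C\varepsilon\gamma .
$$

**Lemma A.4.** Let $G\sim\mathcal N(0,\Sigma)$. With probability at least $1-e^{-n^{3/4}}$,

$$
\langle G,w-w^\circ\rangle\le\sqrt n\,F_{\nu,\gamma}(w)
$$

for all $w$ and all admissible pairs.

*Proof.* Regard $G$ as one row of $X$ and apply Lemma A.2. We may then assume that $|G|_{(j)}\le z_j+2/L$ for $j\ge m$, and that $|\langle G,v\rangle|\le C\sqrt n\|v\|$ on $\mathcal C$.

A $C$-Lipschitz function of $G$ exceeds its mean by $\varepsilon\sqrt n$ with probability at most $e^{-c\varepsilon^2n}\le e^{-cn^{0.98}}$. We use this for a bounded number of functions for each pair in $\mathcal A$, and take a union bound. By (5), $\mathbb E\|(|G|-t)_+\|^2\le2n/t^2$, so in particular $\|(|G|-t)_+\|\le C\sqrt{\varepsilon n}$.

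Now decompose

$$
w-w^\circ=\gamma h+(w_S-u)+w_{S^c},
$$

and let $h_0,a_0$ be as in Lemma A.3.

*First term.* We have $\langle G,h\rangle\le\langle G,h_0\rangle+C\sqrt n\|h-h_0\|\le C\varepsilon\sqrt n$.

*Second term.* The set $S_0=\{j:|a_{0,j}|\ge\tau/2\}$ has at most $4s$ elements, so $\|G_{S_0}\|\le C\sqrt{\varepsilon n}$. Also $|S\setminus S_0|\le4\|a-a_0\|^2/\tau^2\le C\varepsilon^2n/t^2$. Hence

$$
\|G_{S\setminus S_0}\|\le t\sqrt{|S\setminus S_0|}+\|(|G|-t)_+\|\le C\sqrt{\varepsilon n}.
$$

It follows that $\langle G,w_S-u\rangle\le C\sqrt{\varepsilon n}\,\|w-u\|$.

*Third term.* Let $\bar a$ be $a$ with its entries clipped to $[-\tau,\tau]$, and put $b=G+\sqrt n\,\bar a$. We claim that

$$
\|(|b|-t-1/L)_+\|\le C\sqrt{\varepsilon n}. \tag{9}
$$

Replacing $a$ by $a_0$ changes the left side by at most $C\varepsilon\sqrt n$, so it suffices to treat pairs in $\mathcal A$. The coordinates with $\sqrt n|\bar a_j|\le1/L$ contribute at most $\|(|G|-t)_+\|$. There are at most $CnL^2$ other coordinates, and on them $(|b_j|-t)_+\le(|G_j|-t/2)_+$. Their expected squared contribution is at most $CnL^2e^{-t^2/8}\le Cn/L$. Concentration gives (9).

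For $j>2m$,

$$
|b|_{(j)}\le|G|_{(j-m)}+\sqrt n\,|\bar a|_{(m)}\le\zeta_{j-m}+3/L .
$$

Together with (6), this gives $\min(|b|_{(j)},t+1/L)\le\zeta_j+C\varepsilon(1+\zeta_j)$ for every $j$. By (9), the rearrangement inequality and $\|v\|_1\le C\sqrt nN(v)$, every $v$ satisfies

$$
n^{-1/2}\langle b,v\rangle\le(1+C\varepsilon)N(v)+C\sqrt\varepsilon\,\|v\| .
$$

Take $v=w_{S^c}$. Outside $S$ we have $\bar a=a$, and $\|w_{S^c}\|\le\|w-u\|$. Adding the three terms proves the lemma. ∎

#### A.2.4 From the linear form to the training error

When the label depends on a few linear projections of $x$, this step follows Zhou et al. (2022). We reduce general labels to that case.

Put $\eta=n^{-1/50}$, so that $\sqrt\eta\le\varepsilon$. In regression with $\sigma>0$, obtain $\bar\xi$ by clipping $\xi$ to $[-\sigma/\eta,\sigma/\eta]$ and rounding toward zero to a multiple of $\eta\sigma$. In the other cases let $\bar\xi=\xi$. Then $\bar\xi$ takes at most $n$ values, and the fourth-moment assumption gives $\mathbb E(\xi-\bar\xi)^2\le C\eta^2\sigma^2$. By Markov's inequality, with probability at least $1-C\eta$,

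$$
\frac1n\sum_i(\xi_i-\bar\xi_i)^2\le\eta\sigma^2. \tag{10}
$$

**Lemma A.5.** Let $\chi\sim\mathcal N(0,I_{r_0})$, with $r_0\le\sqrt n$, have any joint law with $\bar\xi$, and take $n$ independent copies of the pair. Fix $\mathcal I\subset[n]$ with $|\mathcal I^c|\le n^{2/3}$. With probability at least $1-e^{-n^{4/5}}$, for all $\theta\in\mathbb R^{r_0}$,

$$
\Big|\Big(\frac1n\sum_{i\in\mathcal I}\operatorname{err}(\langle\chi_i,\theta\rangle,\bar\xi_i)^2\Big)^{1/2}-\big(\mathbb E\operatorname{err}(\langle\chi,\theta\rangle,\bar\xi)^2\big)^{1/2}\Big|\le C\eta(\sigma+\|\theta\|).
$$

*Proof.* Write the error as $\varphi(\langle\omega,(\sigma,\theta)\rangle)$. In regression, $\varphi=|\cdot|$ and $\omega=(\bar\xi/\sigma,-\chi)$, with $0/0=0$. In classification, $\varphi=(\cdot)_+$ and $\omega=(1,-y\chi)$. By homogeneity, it suffices to treat all unit vectors $\vartheta$ in place of $(\sigma,\theta)$.

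The variable $\varphi(\langle\omega,\vartheta\rangle)^2$ has mean at most $C$ and sub-exponential norm at most $C/\eta^2$. By Bernstein's inequality, the two quantities under the square roots differ by at most $C\eta^2$, except with probability $2e^{-cn\eta^8}=2e^{-cn^{0.84}}$. Take a union bound over an $\eta^2$-net of the sphere, of size at most $e^{C\sqrt n\log n}$.

The Gaussian matrix with rows $\chi_i$ has norm at most $3\sqrt n$, except with probability $e^{-cn}$. On that event both square roots are $C/\eta$-Lipschitz in $\vartheta$, which extends the bound to the sphere. ∎

Let $\tilde x=\Sigma^{-1/2}x$.

**Lemma A.6.** There is an orthogonal projection $P$ of rank at most $\sqrt n-1$, and a coupling of $(\tilde x,\bar\xi)$ with a vector $x'\sim\mathcal N(0,P^\perp)$, such that $x'$ is independent of $(\bar\xi,P\tilde x)$ and $\delta=P^\perp\tilde x-x'$ satisfies

$$
\mathbb E\,\delta\delta^\top\preceq7\eta^2I,\qquad\mathbb E\|\delta\|^2\le14\log n .
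$$

*Proof.* Let $B=\lceil\eta^{-2}\log n\rceil$, and write $\mathrm{MI}$ for mutual information. Start with $P=0$. If some projection $P'$ orthogonal to $P$, of rank at most $B$, has $\mathrm{MI}(\bar\xi;P'\tilde x\mid P\tilde x)>\eta^2$, replace $P$ by $P+P'$. The entropy of $\bar\xi$ is at most $\log n$, so this process stops within $B$ steps. The final rank is at most $B^2\le\sqrt n-1$.

Consider all couplings in which $x'$ has the required law and independence. They are closed under mixtures, so their matrices $\Omega=\mathbb E\,\delta\delta^\top$ form a bounded convex set.

Let $A\succeq0$ have trace one and be supported on the range of $P^\perp$. Let $P'$ project onto its top $B$ eigenvectors in that range, so that $A\preceq P'+I/B$. Build a coupling in two stages:

1. Given $(\bar\xi,P\tilde x)$, couple $P'\tilde x$ with $\mathcal N(0,P')$, optimally for quadratic cost.
2. Given $(\bar\xi,P\tilde x,P'\tilde x)$, do the same for $(P^\perp-P')\tilde x$ and $\mathcal N(0,P^\perp-P')$, conditionally independently of the first Gaussian.

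These couplings can be chosen measurably (Villani, 2009, Corollary 5.22). The sum $x'$ of the two Gaussians has the required law and independence.

Talagrand's inequality (1996) states that the squared Wasserstein distance to a standard Gaussian is at most twice the relative entropy. Averaging over the conditioning and using the chain rule gives

$$
\mathbb E\|P'\delta\|^2\le2\,\mathrm{MI}(\bar\xi;P'\tilde x\mid P\tilde x)\le2\eta^2,\qquad
\mathbb E\|\delta\|^2\le2\,\mathrm{MI}(\bar\xi;\tilde x)\le2\log n .
$$

Hence $\operatorname{tr}((A+I/B)\Omega)\le6\eta^2$ for this coupling. Since $A$ was arbitrary, the finite-dimensional minimax theorem gives one coupling with $\|\Omega\|_{\rm op}+\operatorname{tr}(\Omega)/B\le7\eta^2$. Both claims follow. ∎

We use Gordon's theorem in the following form (Gordon, 1985; Thrampoulidis et al., 2015). Let $\Gamma,g,g'$ have independent standard normal entries. Let $\mathcal W,\mathcal U$ be compact, let $\psi$ be continuous, and let $A$ be a square matrix. Then

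$$
\begin{aligned}
&\mathbb P\Big(\min_{v\in\mathcal W}\max_{\lambda\in\mathcal U}\big\{\psi(v,\lambda)-\lambda^\top\Gamma Av\big\}<0\Big)\\
&\quad\le2\,\mathbb P\Big(\min_{v\in\mathcal W}\max_{\lambda\in\mathcal U}\big\{\psi(v,\lambda)-\|Av\|\langle g,\lambda\rangle-\|\lambda\|\langle g',Av\rangle\big\}<0\Big).
\end{aligned}\tag{11}
$$

The usual statement has $A=I$. The case of invertible $A$ follows by a change of variables, and the general case by approximation.

**Lemma A.7.** With probability at least $1-C\eta$, for all $w$ and all admissible pairs,

$$
\widehat\rho(w)\ge(1-C\varepsilon)\rho(w)-F_{\nu,\gamma}(w), \tag{12}
$$

$$
\widehat\rho(u)\le\rho(u)+C\varepsilon\gamma,\qquad|\widehat\rho(0)-\rho(0)|\le C\varepsilon\rho(0). \tag{13}
$$

*Proof.* We intersect the events below with (10) and Lemma A.2(ii).

*Proof of (13).* Apply Lemma A.5 with $r_0=1$ and $\mathcal I=[n]$, in the direction $w^\circ$ and in each direction $h_0$ from $\mathcal A$. The first application gives the claim about $0$. The others give

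$$
\widehat\rho(w^\circ+\gamma h_0)\le\rho(w^\circ+\gamma h_0)+C\varepsilon(\sigma+\gamma)\qquad\text{for all }\gamma>0.
$$

Since $h-h_0\in\mathcal C$, replacing $h_0$ by $h$ changes either error by at most $C\varepsilon\gamma$. Now use $\sigma\le C\gamma$.

*Proof of (12).* Let $F=\inf F_{\nu,\gamma}$, over admissible pairs. Lemma A.4 and the symmetry of $G$ imply $F\ge0$. The functions $F_{\nu,\gamma}$ have a common Lipschitz constant, so $F$ is continuous.

Apply the coupling of Lemma A.6 independently to each sample, and let $\mathcal I_*=\{i:\|\delta_i\|^2\le\sqrt n\}$. Then $\mathbb E|\mathcal I_*^c|\le14\sqrt n\log n$. The matrix $n^{-1}\sum_{i\in\mathcal I_*}\delta_i\delta_i^\top$ has mean at most $7\eta^2I$. Its expected squared Frobenius distance from that mean is at most $14n^{-1/2}\log n$. So, with probability at least $1-C\eta$,

$$
|\mathcal I_*^c|\le n^{2/3},\qquad\frac1n\sum_{i\in\mathcal I_*}\delta_i\delta_i^\top\preceq8\eta^2I .
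$$

Write $v=\Sigma^{1/2}(w-w^\circ)$. Let $\rho'(v)$ be the test error with features $P\tilde x+x'$ and label $\bar\xi$. Let $\widehat\rho'_{\mathcal I}(v)$ be the corresponding training error, summed over $\mathcal I$ but still normalized by $n$. The last display, (10) and (4) give

$$
\widehat\rho(w)\ge\widehat\rho'_{\mathcal I_*}(v)-C\varepsilon\rho(w),\qquad\rho'(v)\ge(1-C\varepsilon)\rho(w).
$$

There are at most $(n+1)^{n^{2/3}}$ sets $\mathcal I$ with $|\mathcal I^c|\le n^{2/3}$. It therefore suffices to show that, for each fixed such set,

$$
\widehat\rho'_{\mathcal I}(v)\ge\rho'(v)-F(w)-C\eta\rho(w)\qquad\text{for all }w, \tag{14}
$$

except with probability $Ce^{-n^{3/4}}$.

Let $\mathcal U$ be the unit ball of $\mathbb R^{\mathcal I}$, intersected with $\{\lambda:\lambda_iy_i\ge0\text{ for all }i\}$ in classification. Then

$$
\sqrt n\,\widehat\rho'_{\mathcal I}(v)=\max_{\lambda\in\mathcal U}\big\langle\lambda,\ \bar\xi_{\mathcal I}-\tilde X_{\mathcal I}Pv-\Gamma P^\perp v\big\rangle,
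$$

where $\Gamma$ is a standard Gaussian matrix independent of $(\bar\xi_i,P\tilde x_i)_i$. Condition on these variables and apply (11) with $A=P^\perp$, subtracting $\sqrt n$ times the right side of (14) inside $\psi$. Before that subtraction, the auxiliary maximum is at least

$$
\Big(\sum_{i\in\mathcal I}\operatorname{err}\big(\langle P\tilde x_i,v\rangle+\|P^\perp v\|g_i,\ \bar\xi_i\big)^2\Big)^{1/2}-\langle g',P^\perp v\rangle_+ .
$$

Now remove the conditioning. Apply Lemma A.5 with $\chi_i=(P\tilde x_i,g_i)$ and $\theta=(Pv,\|P^\perp v\|)$. It shows that the first term is at least $\sqrt n\,(\rho'(v)-C\eta\rho(w))$ for all $v$.

Apply Lemma A.4 with $G=\Sigma^{1/2}g'$. Also, $\|Pg'\|\le\eta\sqrt n$ except with probability $e^{-c\eta^2n}$. Since $F\geq 0$, these show that $\langle g',P^\perp v\rangle_+\le\sqrt n\,(F(w)+C\eta\rho(w))$ for all $v$.

Thus (14) holds on any compact $\mathcal W$, with a failure probability bounded independently of $\mathcal W$. Let $\mathcal W$ increase to $\mathbb R^d$. ∎

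### A.3 Proof of Theorem 3.2

Work on the events of Lemmas A.2 and A.7. Their intersection has probability at least $1-Cn^{-1/50}$. The case $w=0$ follows from (13), so let $w\ne0$ be undominated and write $\rho=\rho(w)$.

**Step 1: splitting the penalty.** Take $\mu$ from Lemma A.1, and set $\mu_j=0$ for $j>d$. Lemma A.2(ii) gives $\sum_{j\le s}\mu_j^2\le C_1^2$. Lemma A.2(i) and (6) give $\mu_s\ge\mu_m\ge\tau$. Hence

$$
\nu=(\mu_1,\dots,\mu_s,\tau,\dots,\tau)
$$

belongs to $\mathcal V$, and $\|\cdot\|_\mu=\|\cdot\|_\nu$ on $s$-sparse vectors.

The same two estimates give $\sqrt n\,\mu_{m+j}\ge\zeta_j-C\varepsilon(1+\zeta_j)$ for all $j\ge1$. For any $S$ with $|S|\le s$, assign the largest penalty weights to $S$ and the remaining ones to $S^c$. This yields

$$
\|w\|_\mu\ge\|w_S\|_\nu+\sum_j\mu_{m+j}|w_{S^c}|_{(j)}\ge\|w_S\|_\nu+(1-C\varepsilon)N(w_{S^c}).
$$

**Step 2: two bounds on the same quantity.** Let $\gamma\ge\rho$ be positive, with $(\nu,\gamma)$ admissible, and let $u,a,S$ be the associated objects. By (4), $\|w-u\|\le C\gamma$.

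Combine (7), Step 1, (13) and the subgradient inequality $\|w_S\|_\nu\ge\|u\|_\nu+\langle a,w_S-u\rangle$. We obtain

$$
\widehat\rho(w)+(1-C\varepsilon)N(w_{S^c})\le\rho(u)+\langle a,u-w_S\rangle+C\varepsilon\gamma .
$$

The right side is at most $C\gamma$, so $N(w_{S^c})\le C\gamma$. Terms of size $\varepsilon N(w_{S^c})$ can therefore be absorbed into $C\varepsilon\gamma$. The last display and (12) become

$$
\widehat\rho(w)+N(w_{S^c})\le\rho(u)+\langle a,u-w_S\rangle+C\varepsilon\gamma, \tag{15}
$$

$$
\widehat\rho(w)+N(w_{S^c})\ge\rho+\langle a,w_{S^c}\rangle-C\sqrt\varepsilon\,\|w-u\|-C\varepsilon\gamma. \tag{16}
$$

By (4), $\langle a,w-u\rangle\ge\big(\rho(u)^2-\rho^2+c\|w-u\|^2\big)/(2\gamma)$. Comparing (15) and (16) gives

$$
(\rho(u)-\rho)\Big(\frac{\rho(u)+\rho}{2\gamma}-1\Big)+\frac{c\|w-u\|^2}{\gamma}\le C\sqrt\varepsilon\,\|w-u\|+C\varepsilon\gamma. \tag{17}
$$

**Step 3: every positive $\gamma\ge\rho$ is admissible.** Suppose that $\rho(u)=2\gamma$ for such a $\gamma$. The pair is then admissible, and the first term of (17) is nonnegative. So $\|w-u\|\le C\sqrt\varepsilon\,\gamma$. This implies $\rho(u)\le\rho+C\sqrt\varepsilon\,\gamma<2\gamma$, a contradiction.

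The minimizer $u$ depends continuously on $\gamma$ by strong convexity. Also $\rho(u)\le\rho(0)<2\gamma$ for large $\gamma$. By the intermediate value theorem, $\rho(u)<2\gamma$ for every positive $\gamma\ge\rho$.

If $\rho=0$, then $\sigma=0$ and $w=w^\circ$. As $\gamma\to0$, the $s$-sparse vectors $u$ converge to $w$, so $w$ is $s$-sparse. All terms in (2) and (3) then vanish for $k\ge s$.

**Step 4: closeness to the population solution.** Now let $\rho>0$ and take $\gamma=\rho$. The first term of (17) equals $(\rho(u)-\rho)^2/(2\rho)\ge0$. Hence

$$
\|w_{S^c}\|\le\|w-u\|\le C\sqrt\varepsilon\,\rho. \tag{18}
$$

This proves (3) for $k\ge s$. Substituting (18) into (15) and (16) gives

$$
\big|\rho-\widehat\rho(w)-N(w_{S^c})\big|\le C\sqrt\varepsilon\,\rho. \tag{19}
$$

**Step 5: removing the unknown set $S$.** Let $k\ge s$. For $j>k$ we have $|w|_{(j)}\le|w_{S^c}|_{(j-k)}$, and (6) gives $z_j\le(1+C\varepsilon)\zeta_{j-k}$. Therefore

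$$
M_k(w)\le(1+C\varepsilon)N(w_{S^c}).
$$

In the other direction, $|w|_{(j)}\ge|w_{S^c}|_{(j)}$ and $z_j\ge\zeta_j$. By Cauchy–Schwarz and (18),

$$
M_k(w)\ge N(w_{S^c})-t\sqrt{k/n}\,\|w_{S^c}\|\ge N(w_{S^c})-C\sqrt{\varepsilon kL/n}\;\rho .
$$

Since $kL/n\ge1$ and $N(w_{S^c})\le C\rho$, these two bounds and (19) prove (2). ∎

**Remark A.8 (finite training time).** The proof uses that $w$ is undominated only through (7), and it tolerates an extra $2\varepsilon\rho(w)$ on the right side of (7).

In regression, suppose that $w=\phi(X^\top\lambda)$ entrywise, for a unit vector $\lambda$ and an odd nondecreasing function $\phi$. Then, for every $u$,

$$
\|w\|_\mu=n^{-1/2}\langle\lambda,Xw\rangle\le\widehat\rho(w)+\widehat\rho(u)+\|u\|_\mu .
$$

So Theorem 3.2 also holds, on the same event, for every such $w$ with $\widehat\rho(w)\le\varepsilon\rho(w)$. Iterates of stochastic mirror descent started at zero have this form when the potential is $\sum_jq(w_j)$ with $q$ even, differentiable and strictly convex. This holds for any step sizes and batches. The DLN gradient flows of §4.2 also have this form at every time.
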